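\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gZ}{\mathcal{Z}}
\newcommand{\ESS}{\mathrm{ESS}}

\title{A Short Proof of the Effective Sample Size Bound\\ for Latent Interacting Particle Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Twisted sequential Monte Carlo makes inference feasible for large systems of coupled continuous-time Markov chains, provided its importance weights stay balanced. Migliorini and Smyth bounded the effective sample size of one step from below in terms of the twist error, the reset residual and the step size. We give a short, self-contained proof of their theorem. It compares the target directly with the proposal, and controls the second moment of the weight by the largest weight times an $\ell^1$ distance. The same argument gives a stronger bound, in which the twist error is multiplied by the step size. We also make precise how the constant depends on the time and on the step.
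\end{abstract}

\section{INTRODUCTION}
An infection on a contact network or a fire on a grid can be described by many discrete variables that influence each other's jump rates. Such a model is an interacting particle system (IPS) \citep{liggett}. To infer the trajectory of an IPS from noisy snapshots, \citet{ms} run twisted sequential Monte Carlo (SMC) with an Euler proposal guided by a learned twist function. Their main theoretical result, Theorem~3, is a lower bound on the incremental effective sample size (ESS) of this scheme.

The difficulty in such a bound is that the weight is a ratio of probabilities that can both vanish with the step size. The original proof splits this ratio into three factors by means of two auxiliary kernels. The last factor requires a $\chi^2$ lemma for a twisted IPS, argued in three cases, which in turn draws on the case analysis of a separate discretization result. This note contributes the following:
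\begin{itemize}
\item We prove the theorem by a single comparison of target and proposal, with no factorization of the weight, no twisted IPS and no $\chi^2$ lemma. We divide by the proposal only once, and only to obtain an order of magnitude.
\item We obtain, with no additional work, a bound that tends to one as the step shrinks, even if the twist is inexact.
\item We identify the quantity through which the constant depends on the time and the step, and show that this dependence cannot be removed.
\end{itemize}

\section{BACKGROUND}
We use the setting of \citet{ms}, dropping the model parameter $\theta$ from the notation. Earlier work is discussed in Appendix~\ref{app:background}.

\subsection{Interacting particle systems}
Let $(Z_t)_{t\in[0,T]}$ be a Markov chain on $\gZ=\{1,\dots,V\}^d$ with rate matrices $R_t$, in which each jump changes one coordinate. If $x^{i\to v}$ denotes $x$ with coordinate $i$ set to $v\ne x^i$, the local rates are $r_{i,t}(v\mid x)=R_t(x,x^{i\to v})$. For a step $0<\Delta\le T-t$, write $p_{t,\Delta}(y\mid x)=\mathbb P(Z_{t+\Delta}=y\mid Z_t=x)$. The original assumptions on these prior dynamics are, for all $t,x,i,v$:
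\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item $-R_t(x,x)\le\bar\lambda<\infty$;
\item $\Delta\sum_{v\ne x^i}r_{i,t}(v\mid x)\le1$;
\item $|r_{i,t+u}(v\mid x)-r_{i,t}(v\mid x)|\le Lu$ for $0\le u\le\Delta$.
\end{enumerate}
We will not need (A2).

\subsection{Twisted sequential Monte Carlo}
Observations at times $\tau_1<\dots<\tau_K$ enter through potentials $G_{\tau_k}:\gZ\to[0,\infty)$. We set $G_t\equiv1$ at all other times. The look-ahead function
\[
h^\star_t(x)=\E\Big[\prod_{k:\tau_k>t}G_{\tau_k}(Z_{\tau_k})\,\Big|\,Z_t=x\Big]
\]
is approximated by a twist $h^\psi_t(x)$. The twist is right-continuous in $t$, and it and its left limits are positive, so that their logarithms are defined. Its quality is measured by the \emph{twist error} and the \emph{reset residual},
\[
\varepsilon_t=\max_x\big|\log h^\star_t(x)-\log h^\psi_t(x)\big|,\qquad
\delta_t=\mathbf 1_{t\in\{\tau_k\}}\max_x\big|\log h^\psi_{t^-}(x)-\log G_t(x)-\log h^\psi_t(x)\big|.
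\]

\paragraph{Proposal.}
For $v\ne x^i$ let $r^\psi_{i,t}(v\mid x)=r_{i,t}(v\mid x)\,h^\psi_t(x^{i\to v})/h^\psi_t(x)$, and let $r^\psi_{i,t}(x^i\mid x)$ be minus the sum of these twisted rates. The coordinates are updated independently:
\begin{equation}\label{eq:q}
q_{t,\Delta}(y\mid x)=\prod_{i=1}^d\Big(\mathbf 1_{y^i=x^i}+\Delta\,r^\psi_{i,t}(y^i\mid x)\Big).
\end{equation}
This proposal exists when its factors are probabilities, that is, when
\[
\Delta\le\Delta^{\max}_t:=1\big/\max_{i,x}\big|r^\psi_{i,t}(x^i\mid x)\big|.
\]
The sampler's time grid contains the observation times, so no $\tau_k$ lies in $(t,t+\Delta)$. The remark closing Appendix~\ref{app:main} covers steps that cross an observation.

\paragraph{Target and effective sample size.}
One step of the sampler targets the posterior transition\footnote{We evaluate the potential at the end of the step, as in Appendix~B.4 of \citet{ms}. The index $t$ in their main text is a misprint; see Appendix~\ref{app:examples}.}
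\begin{equation}\label{eq:target}
p^\star_{t,\Delta}(y\mid x)\propto p_{t,\Delta}(y\mid x)\,h^\star_{t+\Delta}(y)\,G_{t+\Delta}(y),
\end{equation}
and the incremental ESS is
\[
\ESS_{t,\Delta}(x)=\E_{Y\sim q_{t,\Delta}(\cdot\mid x)}\big[w(Y)^2\big]^{-1},\qquad
w(y)=\frac{p^\star_{t,\Delta}(y\mid x)}{q_{t,\Delta}(y\mid x)}.
\]
The expectation is under the proposal, so it involves only states that can be proposed.

\section{A DIRECT BOUND ON THE EFFECTIVE SAMPLE SIZE}

\subsection{Main result}
Abbreviate the target and the proposal to $p^\star$ and $q$. Since $qw=p^\star$ wherever $q>0$,
\begin{equation}\label{eq:key}
\E_q[w^2]=\sum_{q>0}p^\star+\sum_{q>0}w\,(p^\star-q)\ \le\ 1+\Big(\max_{q>0}w\Big)\,\|p^\star-q\|_1 .
\end{equation}
The two factors on the right are easy to handle separately. The weight is bounded because changing $k$ coordinates costs a factor $\Delta^k$ under the proposal, and at least as much under the target. The distance is small because both laws are close to the prior kernel tilted by the twist.

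To state the result, let $m_{t,\Delta}$ be the smallest nonzero number among $1$, the twisted rates $r^\psi_{i,t}(v\mid x)$ and the holding probabilities $1+\Delta r^\psi_{i,t}(x^i\mid x)$, over all $x$, $i$ and $v\ne x^i$. This is a minimum over a finite set, so $m_{t,\Delta}>0$ always.

\begin{theorem}\label{thm:main}
Assume (A1) and (A3), and let $h^\psi$ be Lipschitz in time between observations. Put $a=\exp(2(\varepsilon_{t+\Delta}+\delta_{t+\Delta}))$. There are constants $B,C<\infty$ such that, for every $x\in\gZ$,
\begin{equation}\label{eq:main}
\ESS_{t,\Delta}(x)\ \ge\ \frac{1}{1+Ba\Delta\,(a-1+\Delta)}\ \ge\ \frac{\exp(-4(\varepsilon_{t+\Delta}+\delta_{t+\Delta}))}{1+C\Delta^2}.
\end{equation}
For each $m>0$, the same $B$ and $C$ serve all $(t,\Delta)$ with $m_{t,\Delta}\ge m$.
\end{theorem}

Appendix~\ref{app:main} contains the proof. The inequality between the outer terms of \eqref{eq:main} is Theorem~3 of \citet{ms}.

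\subsection{Uniformity of the constant}
Fix $\kappa\in(0,1)$. When $\Delta\le\kappa\Delta_t^{\max}$, all holding probabilities are at least $1-\kappa$. Hence, for each $t$, one constant $C$ serves all states and all such steps. The constant is also uniform in $t$ if the nonzero prior rates are bounded away from zero on $[0,T]$, as they are for every time-homogeneous prior. Neither qualification can be dropped.

\begin{prop}\label{prop:examples}
There are two-state chains satisfying (A1)--(A3), with $\varepsilon\equiv\delta\equiv0$, and a state $x$ such that $\ESS_{t,\Delta}(x)\to0$
\begin{enumerate}[label=(\roman*)]
\item as $\Delta\uparrow\Delta_t^{\max}=1$, with $t$ fixed;
\item as $t\downarrow0$, with any fixed $\Delta\in(0,1/2]$.
\end{enumerate}
\end{prop}

The two chains are given in Appendix~\ref{app:examples}.

\paragraph{Many steps.}
Consider a grid on $[0,T]$ with steps $\Delta_j\le\bar\Delta$, each having $m_{t,\Delta}\ge m$ and $a\le\bar a$. Let $w_j$ be the successive weights along a proposed path. Conditioning on one step at a time, the first inequality in \eqref{eq:main} gives
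\[
\E\Big[\prod_j w_j^2\Big]\le\prod_j\big(1+B\bar a\Delta_j(\bar a-1+\bar\Delta)\big)\le\exp\big(BT\bar a(\bar a-1+\bar\Delta)\big).
\]
This stays bounded as the grid is refined, whereas the original bound loses a factor $\bar a^2$ at every step.

\section{CONCLUSIONS}
The ESS bound for latent IPSs follows from a crude bound on the weight and a first-order estimate of the distance between target and proposal. This argument also shows that an inexact twist costs only $O(\Delta)$ per step. Our constant, like the original one, depends on the dimension $d$, and we have not tried to optimize it.

\begin{thebibliography}{99}
\bibitem[Baake and Schl\"agel(2011)]{baake}
M.~Baake and U.~Schl\"agel. The Peano--Baker series. \emph{Proceedings of the Steklov Institute of Mathematics}, 275:155--159, 2011.

\bibitem[Binette(2018)]{binette}
O.~Binette. A note on reverse Pinsker inequalities. arXiv:1805.05135, 2018.

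\bibitem[Guarniero et~al.(2017)]{guarniero}
P.~Guarniero, A.~M. Johansen, and A.~Lee. The iterated auxiliary particle filter. \emph{Journal of the American Statistical Association}, 112:1636--1647, 2017.

\bibitem[Hammar et~al.(2026)]{hammar}
K.~Hammar, M.~Schauer, A.~Andersson, and B.~Svedung Wettervik. Low-variance importance sampling for discretely observed stochastic differential equations. arXiv:2612.04057, 2026.

\bibitem[Heng et~al.(2020)]{heng}
J.~Heng, A.~N. Bishop, G.~Deligiannidis, and A.~Doucet. Controlled sequential Monte Carlo. \emph{Annals of Statistics}, 48:2904--2929, 2020.

\bibitem[Keller et~al.(2016)]{keller}
M.~Keller, D.~Lenz, F.~M\"unch, M.~Schmidt, and A.~Telcs. Note on short time behavior of semigroups associated to selfadjoint operators. \emph{Bulletin of the London Mathematical Society}, 2016.

\bibitem[Liggett(1985)]{liggett}
T.~M. Liggett. \emph{Interacting Particle Systems}. Springer, 1985.

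\bibitem[Lu and Wang(2024)]{lu}
J.~Lu and Y.~Wang. Guidance for twisted particle filter: a continuous-time perspective. arXiv:2409.02399, 2024.

\bibitem[Migliorini and Smyth(2026)]{ms}
G.~Migliorini and P.~Smyth. Efficient inference for coupled hidden Markov models in continuous time and discrete space. In \emph{AISTATS}, 2026. arXiv:2510.12916.

\bibitem[Rosenlund(1981)]{rosenlund}
S.~I. Rosenlund. Markov chains in small time intervals. \emph{Journal of Applied Probability}, 18, 1981.

\bibitem[Sason and Verd\'u(2016)]{sason}
I.~Sason and S.~Verd\'u. $f$-divergence inequalities. \emph{IEEE Transactions on Information Theory}, 62:5973--6006, 2016.
\end{thebibliography}

\appendix

\section{Background}\label{app:background}

\paragraph{Twisted samplers.}
Iterative methods for learning a twist are due to \citet{guarniero} and \citet{heng}. For diffusions, twisting and the variance of the resulting weights are studied by \citet{lu} and \citet{hammar}. The only earlier proof we know of the bound considered here is that of \citet{ms}. We keep two of their observations: the Euler kernel is correct to first order (their Proposition~1), and normalization at most doubles a uniform error in the logarithm (Steps~1 and~2 of their proof). Both are rederived below.

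We avoid their Lemma~4, which claims that the $\chi^2$ divergence between the exact twisted kernel and its Euler approximation is $O(\Delta^2)$ uniformly in $t$. That lemma needs further hypotheses. The divergence is infinite for a single site moving along $S\to I\to R$, since an Euler step cannot reach $R$ from $S$. Even when it is finite, Proposition~\ref{prop:examples} shows that it need not be uniformly bounded.

\paragraph{Related work.}
Inequality \eqref{eq:key} is an elementary form of a known reverse Pinsker inequality; sharper versions for $p^\star\ll q$ appear in \citet{sason} and \citet{binette}. That a transition requiring $k$ jumps has probability $O(\Delta^k)$ is classical \citep{rosenlund,keller}. The expansion in Step~1 below is the Peano--Baker series \citep{baake}.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
We may assume $a<\infty$. Fix $x$, and write $p,p^\star,q$ for the three kernels started at $x$. Let $|y|$ be the number of coordinates in which $y$ differs from $x$, and set
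\[
s=t+\Delta,\qquad h(y)=h^\psi_t(y)/h^\psi_t(x),\qquad \beta=a-1+\Delta .
\]
Constants in $O(\cdot)$ depend only on $d,V,T,\bar\lambda,L$ and $h^\psi$, and not on $x,y,t,\Delta,a$ or $m$. The twist is piecewise Lipschitz and positive, with positive left limits, so it is bounded above and away from zero. Thus $h$ and the twisted rates are $O(1)$.

\paragraph{Step 1: Comparing the proposal with the prior.}
Iterating Kolmogorov's forward equation gives
\[
p(y)=\mathbf 1_{y=x}+\sum_{n\ge1}\int_{t<u_1<\dots<u_n<s}(R_{u_1}\cdots R_{u_n})(x,y)\,du .
\]
The $n$th term has absolute value at most $(2\bar\lambda\Delta)^n/n!$ by (A1), and vanishes if $n<|y|$. For $y\ne x$, (A3) then gives $p(y)=\Delta R_t(x,y)+O(\Delta^2)$, while multiplying out \eqref{eq:q} gives $q(y)=\Delta R_t(x,y)h(y)+O(\Delta^2)$. Therefore
\begin{equation}\label{eq:one}
p(y)=O(\Delta^{|y|})\quad\text{for all }y,\qquad\quad q(y)=p(y)h(y)+O(\Delta^2)\quad\text{for }y\ne x.
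\end{equation}

\paragraph{Step 2: Comparing the target with the prior.}
Let $f=h^\star_sG_s$ and $g=h^\psi_{s^-}$, so that $p^\star=pf/\E_p f$. The Lipschitz assumption gives $g=h^\psi_t+O(\Delta)$, and \eqref{eq:one} gives $\E_pg=g(x)+O(\Delta)$. Since $\E_pg\ge\inf h^\psi>0$, we get $g/\E_pg=h+O(\Delta)$. By the triangle inequality $|\log(f/g)|\le\varepsilon_s+\delta_s$, so $f/\E_pf$ equals $g/\E_pg$ times a factor in $[1/a,a]$. Such a factor is within $a-1$ of $1$, and hence
\begin{equation}\label{eq:two}
p^\star(y)=p(y)\big(h(y)+O(\beta)\big)\quad\text{for all }y.
\end{equation}

\paragraph{Step 3: Bounding the second moment.}
By \eqref{eq:one} and \eqref{eq:two}, $p^\star(y)-q(y)=O(\Delta\beta)$ for $y\ne x$. Both laws sum to one, so $\|p^\star-q\|_1=O(\Delta\beta)$. The same two displays give $p^\star(y)=O(a\Delta^{|y|})$, because $1+\beta=O(a)$. If $q(y)>0$, then $q(y)\ge m^d\Delta^{|y|}$ by \eqref{eq:q}, and so $w(y)=O(am^{-d})$. Inequality \eqref{eq:key} now yields
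\[
\E_q[w^2]\le1+Ba\Delta(a-1+\Delta),\qquad B=O(m^{-d}),
\]
which is the first bound in \eqref{eq:main}. For the second, use $B\Delta\le1+B^2\Delta^2$ and $a\ge1$:
\[
1+Ba\Delta(a-1+\Delta)\le1+a(a-1)+a^2(B^2+B)\Delta^2\le a^2(1+C\Delta^2),
\]
where $C=B^2+B$. \qed

\paragraph{Remark.}
The absence of observations in $(t,s)$ was used only for $g=h^\psi_t+O(\Delta)$. For fixed $t$, steps that cross an observation have length bounded below, so this estimate holds for them too. The theorem thus extends to such steps, with constants that also depend on the distance from $t$ to the next observation.

\subsection{Proof of Proposition~\ref{prop:examples}}\label{app:examples}
Take $d=1$, $V=2$, $T=1$ and $G\equiv h^\psi\equiv1$. Then $h^\star\equiv1$, $\varepsilon\equiv\delta\equiv0$ and $p^\star=p$. Start from $x=1$ and make state $2$ absorbing. Both choices of rate below satisfy (A1)--(A3) for all $\Delta\le1$.

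For (i), let $R_u(1,2)=1$ and $t=0$. The contribution of state $1$ gives
\[
\E_q[w^2]\ge\frac{p(1)^2}{q(1)}=\frac{e^{-2\Delta}}{1-\Delta}\longrightarrow\infty\qquad\text{as }\Delta\uparrow1.
\]
For (ii), let $R_u(1,2)=u$. The contribution of state $2$ gives
\[
\E_q[w^2]\ge\frac{p(2)^2}{q(2)}=\frac{\big(1-e^{-t\Delta-\Delta^2/2}\big)^2}{t\Delta}\longrightarrow\infty\qquad\text{as }t\downarrow0.
\]
In both cases the ESS tends to zero. \qed

\paragraph{The index of the potential.}
The chain in (i) also shows why \eqref{eq:target} must contain $G_{t+\Delta}$. Place a single observation at $t=1/2$, with $G_t(1)=1$ and $G_t(2)=2$, and take $h^\psi=h^\star$. Using $G_t$ in \eqref{eq:target} would give $p^\star(2)=2\Delta+O(\Delta^2)$, whereas $q(2)=\Delta$. Then $\E_q[w^2]=1+\Delta+O(\Delta^2)$ although $\varepsilon_{t+\Delta}=\delta_{t+\Delta}=0$, so no bound of the form $1+C\Delta^2$ could hold.

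\end{document}
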